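# Stability of Off-Line TD(0) Critics for Average Cost Flow Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines when an average cost TD(0) critic that sweeps through the states of a queue is stable. The queue has buffer size $B$, and the critic uses $K$ orthonormal polynomial features. Suppose the arrival rate is non-increasing in the queue length, and the stationary mean, a median or a mode is within distance one of $B/2$. Then the critic converges for every $K$ and $B$, with no discounting and no importance weights. A reweighted sweep handles any other operating point, and cosine features handle all of them at once. For constant arrival and service rates $\lambda\ne\mu$, we find a sharp threshold
$$K^*\sim\sqrt{\frac{|\mu-\lambda|}{2(\mu+\lambda)}\,B\ln B}.$$
For large $B$, the critic is stable for $K\le3$, unstable for $4\le K\le(1-\varepsilon)K^*$, and stable again for $K\ge(1+\varepsilon)K^*$. Periodically observed queues and monomial features are treated for fixed $K$.

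**Keywords**

TD-learning, off-policy sampling, average cost, flow control, monotone Markov chains, Hahn polynomials.

## 1 Introduction

Temporal difference (TD) learning with linear features converges when states are sampled along a trajectory of the chain being evaluated, see (Tsitsiklis & Van Roy, 1997) and (Tsitsiklis & Van Roy, 1999). Under other sampling schemes it can diverge (Baird, 1995).

In (Abdulla & Bhatnagar, 2005, §8), an average cost critic is proposed that visits all states cyclically. Its authors could not establish stability of the associated ODE, since the matrix involved need not be negative definite. They nevertheless report good results with polynomial features on a queue regulated towards half its buffer size. This suggests a question: *for which queues, and for how many polynomial features, is the sweep stable?*

The available theory does not answer this. For reversible chains and arbitrary features, (Overmars *et al.*, 2025) prove convergence when the discount factor is below $2/(c+1)$, where $c\ge1$ measures the sampling mismatch. For a uniformly sampled queue with nonzero drift, this excludes discount factors near one. In (Ghosh & Bellemare, 2020), stability is expressed through the spectrum of the projected transition matrix, and stable features are built from the transition matrix itself. A related spectral criterion governs fitted Q-iteration (Perdomo *et al.*, 2022). Here we locate the spectrum for features that are fixed in advance.

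The target $B/2$ turns out to matter. For monotone policies centred there, we prove convergence at every degree, under the average cost criterion and under every discount factor. For the M/M/1/$B$ queue, on the other hand, a cubic feature destroys stability, and order $\sqrt{B\ln B}$ features are needed to restore it. We determine the leading constant. To our knowledge, both results are new.

The convergence proof joins two known ideas. One is the intertwining of a monotone chain with the difference operator, see (Keilson & Kester, 1977) and (Chafaï & Joulin, 2013). The other is the Sturm–Liouville structure of classical orthogonal polynomials, as used in spectral methods (Gottlieb & Orszag, 1977). Unstable modes of under-resolved advection–diffusion discretizations are also familiar in that subject. Gradients of value functions are used in (Devraj *et al.*, 2021) to design different TD algorithms, whereas here they enter only the analysis.

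The algorithm is described in §2, and three choices of features and weights are given in §3. Monotone rates are analysed in §4 and constant rates in §5 and §6. Periodic observation is treated in §7, and §8 concludes.

## 2 Framework and General Algorithm

Let $S=\{0,\dots,B\}$ and $N=B+1$. A fixed policy gives an irreducible transition matrix $P$, with stationary distribution $q$, transition costs $g(i,j)$ and expected one-step costs $\bar g$. The differential cost $h$ satisfies $h=\bar g+Ph$ modulo constants.

Fix sweep weights $d(i)>0$, and write $D=\mathrm{diag}(d)$ and $\langle f,p\rangle=\sum_i d(i)f(i)p(i)$. Let $\Phi$ be an $N\times K$ matrix with rows $\phi(i)^T$, and put $\tilde h=\Phi\nu$. In its $n$-th block, the critic sweeps $L$ times through $S$. At state $i$ it draws a fresh sample $j\sim P(i,\cdot)$ and performs
$$\nu\leftarrow\nu+b(n)d(i)\big(g(i,j)+\tilde h(j)-\tilde h(i_0)-\tilde h(i)\big)\phi(i).\tag{1}$$
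Here $i_0$ is a reference state, $b(n)>0$, $\sum b(n)=\infty$ and $\sum b(n)^2<\infty$. For $d\equiv1$, this is recursion (29) of (Abdulla & Bhatnagar, 2005). The associated ODE is
$$\dot\nu=M\nu+\Phi^TD\bar g,\qquad M=\Phi^TD(P-I-\mathbf 1e_{i_0}^T)\Phi .\tag{2}$$
We call the critic *stable* if all eigenvalues of $M$ have negative real part, and *unstable* if one has positive real part. Except in Theorem 4(b),(c), we assume the following.

**Assumption (A):** The column space $F$ of $\Phi$ contains $\mathbf 1$, and $\Phi^TD\Phi=I$.

Orthonormalizing the features requires no knowledge of $P$ and leaves the equilibrium function unchanged, though it can affect stability. Let $\Pi$ be the orthogonal projection onto $F$.

**Lemma 1** *The eigenvalues of $M$ are $-1$ and those of $\Pi(P-I)$ acting on $F/\mathbb R\mathbf 1$. If the critic is stable, then (1) converges with probability 1 to the equilibrium of (2).*

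*Proof:* The matrix $M$ represents $f\mapsto\Pi(P-I)f-f(i_0)\mathbf 1$ on $F$. This map sends $\mathbf 1$ to $-\mathbf 1$, which gives the first claim.

Let $x_n$ be the deviation from equilibrium at the start of block $n$. Then $|x_{n+1}-x_n|=O(b(n)(1+|x_n|))$. The conditional mean of this increment is $Lb(n)Mx_n+O(b(n)^2(1+|x_n|))$. Choose a positive definite $H$ with $M^TH+HM=-I$. Then
$$\mathbb E[x_{n+1}^THx_{n+1}\mid\mathcal F_n]\le(1+O(b(n)^2))\,x_n^THx_n-Lb(n)|x_n|^2+O(b(n)^2).$$
By the almost supermartingale theorem (Robbins & Siegmund, 1971), $x_n^THx_n$ converges and $\sum b(n)|x_n|^2<\infty$, almost surely. Hence $x_n\to0$. □

## 3 Construction of Features and Sweep Weights

Write $\nabla f(i)=f(i)-f(i-1)$ for $1\le i\le B$. Given $w_1,\dots,w_B>0$, set $w_0=w_N=0$ and define
$$\|f\|_w^2=\sum_{i=1}^Bw_i(\nabla f(i))^2,\qquad \mathcal Lf(i)=\frac{w_i\nabla f(i)-w_{i+1}\nabla f(i+1)}{d(i)},\qquad\psi(i)=w_i-w_{i+1}.$$

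**Assumption (B):** $\mathcal LF\subseteq F$.

For $p\in F$, summation by parts then gives $\sum_iw_i\nabla p(i)\nabla(f-\Pi f)(i)=\langle\mathcal Lp,f-\Pi f\rangle=0$. Consequently,
$$\|f-p\|_w^2=\|f-\Pi f\|_w^2+\|\Pi f-p\|_w^2,\qquad p\in F.\tag{3}$$
We use three constructions.

**UP (uniform weights, polynomials).** Let $d\equiv1$, and let $F$ consist of the polynomials of degree less than $K$. Take $w_i=i(N-i)$, so that $\psi(i)=2i-B$.

**BP (beta-binomial weights, polynomials).** Keep the same $F$. Choose $m\in(0,B)$, put $\alpha=m/B$, and let
$$d(i)=\frac{(\alpha)_i(1-\alpha)_{B-i}}{i!\,(B-i)!},\qquad w_i=d(i)\,i(N-i-\alpha),$$
where $(\alpha)_i$ is the rising factorial. Then $w_{i+1}=d(i)(i+\alpha)(B-i)$ and $\psi(i)=d(i)(i-m)$.

**UC (uniform weights, cosines).** Let $d\equiv1$ and $w_1=\dots=w_B=1$. Let $F$ be spanned by $\cos(\pi k(i+\frac12)/N)$, $0\le k<K$. Here $\psi=(-1,0,\dots,0,1)$.

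In UP and BP, the coefficients $w_i/d(i)$ and $w_{i+1}/d(i)$ are quadratics in $i$ whose difference is linear. Thus $\mathcal L$ does not raise degrees. In UC, the features are eigenvectors of $\mathcal L$. So Assumption (B) holds in each case.

## 4 Convergence Analysis for Monotone Rates

Define $\hat P(i,j)=\sum_{l\ge j}(P(i,l)-P(i-1,l))$ for $1\le i,j\le B$, so that $\nabla P=\hat P\nabla$. Let $\|P\|_w$ be the operator norm of $P$ modulo constants.

**Theorem 1** *Suppose Assumptions (A) and (B) hold and, entrywise,*
$$\hat P\ge0,\qquad\hat P\mathbf 1\le\mathbf 1,\qquad w^T\hat P\le w^T.\tag{4}$$
*Then $\|P\|_w\le1$, the critic is stable, and its limit $\tilde h$ satisfies*
$$(1-\|P\|_w^2)\,\|h-\tilde h\|_w^2\le\min_{f\in F}\|h-f\|_w^2.\tag{5}$$

*Proof:* Let $v=\nabla f$. By Cauchy–Schwarz and (4),
$$\|Pf\|_w^2\le\sum_{i,j}w_i\hat P(i,j)v(j)^2\le\|f\|_w^2.\tag{6}$$
By (3), the eigenvalues of $\Pi P$ on $F/\mathbb R\mathbf 1$ therefore lie in the closed unit disc.

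Suppose $\Pi Pf-f$ is constant for some $f\in F$. Then (3) and (6) force $\|Pf-\Pi Pf\|_w=0$, so $Pf-f$ is constant. Averaging under $q$ shows that this constant is zero, and irreducibility makes $f$ constant. Thus $1$ is not an eigenvalue, and Lemma 1 gives stability.

Finally, $\Pi h-\tilde h=\Pi P(h-\tilde h)$ modulo constants. Substituting this into (3) gives (5), as in (Tsitsiklis & Van Roy, 1997). □

Now consider a queue with generator
$$Qf(i)=\lambda_i\nabla f(i+1)-\mu_i\nabla f(i),$$
where $\lambda_B=\mu_0=0$ and all other rates are positive. Call it *monotone* if $\lambda_i$ is non-increasing and $\mu_i$ is non-decreasing. Its uniformized chain is $I+Q/\Lambda$, where $\Lambda\ge\max\lambda_i+\max\mu_i$.

**Theorem 2** *Let $Q$ be monotone, and let $P=I+Q/\Lambda$ or $P=e^{TQ}$ with $T>0$. For every $1\le K\le N$, the conclusions of Theorem 1 hold:*

*(a) for UP, if the mean, a median or a mode of $q$ is within distance one of $B/2$;*

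*(b) for BP, if a mode of $q$ is within distance one of $m$;*

*(c) for UC, with no further condition.*

*Proof:* Condition (4) is preserved by products and mixtures, so it suffices to take $P=I+Q/\Lambda$. Then $\hat P=I+\hat Q/\Lambda$, where
$$\hat Qv(i)=\lambda_iv(i+1)-(\lambda_{i-1}+\mu_i)v(i)+\mu_{i-1}v(i-1).$$
The first two parts of (4) follow from the choice of $\Lambda$ and from monotonicity. By detailed balance,
$$(w^T\hat Q)(i)=\lambda_{i-1}\psi(i-1)-\mu_i\psi(i)=-\mu_iq(i)\,\nabla(\psi/q)(i).\tag{7}$$
It remains to show that $\psi/q$ is non-decreasing. This is immediate in case (c).

In case (a), suppose $\psi/q$ decreases from $i$ to $i+1$. Both values then have the same strict sign. By reflecting $S$, we may assume $j=i-B/2>0$, and then $r=q(i+1)/q(i)>1+1/j$. The ratios $q(k)/q(k-1)=\lambda_{k-1}/\mu_k$ are non-increasing, so they are at least $r$ for $k\le i+1$. Hence
$$q([0,i+1-l])\le r^{-l},\qquad l=0,1,\dots$$
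Every mode is at least $i+1>B/2+1$. The mean is at least $i+1-1/(r-1)>B/2+1$. Also $q([0,B/2+1])\le r^{-\lceil j\rceil}<1/2$, so every median exceeds $B/2+1$. This contradicts the hypothesis.

In case (b), for $m<i<B$ we have
$$\frac{d(i+1)}{d(i)}=\frac{(i+\alpha)(B-i)}{(i+1)(B-i-\alpha)}\ge\frac i{i+1}\ge\frac{i-m}{i+1-m}.$$
So $\psi$ is positive and non-decreasing on $\{i>m\}$. The same holds for $1/q$, because $q$ is unimodal with a mode at most $m+1$. The set $\{i<m\}$ is handled by reflection, and $\psi$ changes sign at $m$. □

For UP with $B/2$ itself a mode, (7) gives $w^T\hat Q\le-2\mu_1\mathbf 1^T$. By (6), the uniformized chain then has $1-\|P\|_w^2\ge8\mu_1/(\Lambda N^2)$. The factor in (5) is thus polynomial in $B$, even when $\max q/\min q$ is exponential.

The same proofs cover ordinary TD(0) with any discount factor $\gamma<1$, with $\gamma\|P\|_w$ replacing $\|P\|_w$ in (5).

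## 5 The Characteristic Equation for Constant Rates

We next study UP on the uniformized M/M/1/$B$ queue, with arrival rate $\lambda>0$ and service rate $\mu>0$, $\mu\ne\lambda$. Reflecting $S$ exchanges the rates, so we assume $\rho=\lambda/\mu<1$. Put $\kappa=(1+\rho)/(1-\rho)$. In this section, $2\le K<N$.

Let $t_k$, $0\le k<N$, be the orthonormal polynomials on $S$ with $t_k(0)>0$. They are the Hahn polynomials with both parameters zero (Koekoek *et al.*, 2010, §9.5):
$$\frac{t_k(x)}{t_k(0)}=\sum_{r=0}^k(-1)^r\binom xr\frac{(k+r)!\,(B-r)!}{(k-r)!\,r!\,B!},\qquad t_k(0)^2=\frac{2k+1}N\prod_{j=1}^k\frac{N-j}{N+j}.\tag{8}$$
They satisfy $t_k(B-x)=(-1)^kt_k(x)$, and the Chu–Vandermonde identity gives $t_k(-1)t_k(0)=(2k+1)/N$. By (8), the ratio of the leading coefficients of $t_{k-1}$ and $t_k$ is $-k\beta_k/2$, where
$$\beta_k=\sqrt{\frac{N^2-k^2}{4k^2-1}}\le\frac N{2k-1},\qquad k\ge1.$$

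Let $Ef(x)=f(x+1)$ act on polynomials, and let $\Pi_0,\Pi_B\in F$ be the projections of the indicators of $0$ and $B$. Define $U(x_1,x_2)=x_1\Pi_0+x_2\Pi_B$ and $Vf=(f(0),f(N))$. Correcting the free generator at the two endpoints gives, on $F$,
$$\Pi Q=Q_0+R,\qquad Q_0=\lambda(E-1)+\mu(E^{-1}-1),\qquad R=U\,\mathrm{diag}(\mu,-\lambda)\,V(1-E^{-1}).\tag{9}$$
Here $Q_0$ lowers degrees and $R$ has rank at most two.

For $\zeta=(1+z)/(1-z)$, define
$$\theta_k(\zeta)=(1-z)\big((E-z)^{-1}t_k\big)(0)=\sum_r\Big(-\frac{1+\zeta}2\Big)^r\big((E-1)^rt_k\big)(0).$$
This is a real polynomial of degree $k$, with $\theta_k(-1)=t_k(0)$. The reflection $x\mapsto N-x$ gives
$$(1-z)\big((E-z)^{-1}t_k\big)(N)=(-1)^k\theta_k(-\zeta).\tag{10}$$
Put $p_k=\theta_k/t_k(0)$ and $\chi=(\beta_Kt_{K-1}(0)t_K(0))^{1/2}$, and define two polynomials of degree $K$:
$$a=\frac\chi2(p_K+p_{K-1}),\qquad c=(-1)^{K-1}\frac\chi2(p_K-p_{K-1}).$$
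Throughout, $\xi=\mathrm{Re}\,\zeta$ and $u_k(\zeta)=1+\xi\sum_{j=0}^{k-1}|\theta_j(\zeta)|^2$.

**Lemma 2** *With $\beta_0=N$ and $\theta_{-1}=\theta_0=N^{-1/2}$,*
$$\beta_{k+1}\theta_{k+1}=\zeta\theta_k+\beta_k\theta_{k-1},\qquad u_k=\beta_k\,\mathrm{Re}(\theta_k\bar\theta_{k-1}),\tag{11}$$
$$|a(\zeta)|^2-|c(\zeta)|^2=u_K(\zeta),\qquad a(\zeta)a(-\zeta)-c(\zeta)c(-\zeta)=1.\tag{12}$$
*Moreover, for $\xi\ge0$,*
$$|a(-\zeta)|,\ |c(\pm\zeta)|\le|a(\zeta)|,\qquad u_k^2\ge\prod_{j=1}^{k-1}\Big(1+\frac{2\xi(2j-1)}N\Big).\tag{13}$$

*Proof:* Let $Jf(i)=\sum_j\mathrm{sgn}(i-j)f(j)$. This operator is skew-symmetric, and $(E-1)Jf=(E+1)f$. On a polynomial of degree $k$, it raises the degree by one and multiplies the leading coefficient by $2/(k+1)$. Hence $Jt_k=-\beta_{k+1}t_{k+1}+\beta_kt_{k-1}$, the last term being absent for $k=0$.

Apply $(E-z)^{-1}$ to $(E-1)Jt_k=(E+1)t_k$ and evaluate at $0$. Since $Jt_k(0)=t_k(0)-\sum_jt_k(j)$, this gives the recurrence in (11). Telescoping it yields
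$$\beta_k[\theta_k(\zeta)\theta_{k-1}(\omega)+\theta_{k-1}(\zeta)\theta_k(\omega)]=2+(\zeta+\omega)\sum_{j=0}^{k-1}\theta_j(\zeta)\theta_j(\omega),\tag{14}$$
$$\beta_k[\theta_k(\zeta)\theta_{k-1}(\omega)-\theta_{k-1}(\zeta)\theta_k(\omega)]=(\zeta-\omega)\sum_{j=0}^{k-1}(-1)^{k-1-j}\theta_j(\zeta)\theta_j(\omega).\tag{15}$$
For $k=K$, the left side of (14) equals $2[a(\zeta)a(\omega)-c(\zeta)c(\omega)]$. Taking $\omega=\bar\zeta$ and $\omega=-\zeta$ in (14) completes (11) and (12).

By (12), $a$ has no zeros in $\xi\ge0$. The ratios $a(-\zeta)/a(\zeta)$ and $c(\pm\zeta)/a(\zeta)$ are bounded there, and have modulus at most one on the imaginary axis. The maximum principle gives the first part of (13). For the second part, note that
$$u_{j+1}-u_{j-1}=\xi(|\theta_j|^2+|\theta_{j-1}|^2)\ge2\xi u_j/\beta_j\ge2\xi u_{j-1}/\beta_j.$$
Multiply the resulting bounds on $u_{j+1}/u_{j-1}$, and use $u_k\ge u_{k-1}$. □

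For $0<|y|<1$, let
$$s=\lambda(y-1)+\mu(y^{-1}-1),\qquad\zeta=\frac{1+y}{1-y},\qquad\omega=\frac{1+\rho y}{1-\rho y}.$$
Direct substitution shows that
$$\omega=\kappa-\frac{\kappa^2-1}{\zeta+\kappa},\qquad s=\frac{2(\mu-\lambda)}{\zeta-\omega}.\tag{16}$$
Thus $\mathrm{Re}\,s$ has the sign of $\xi-\mathrm{Re}\,\omega$. Also, $\omega$ lies in the closed disc $\Omega$ with diameter $[1/\kappa,\kappa]$.

Every $s\ne0$ with $\mathrm{Re}\,s\ge0$ arises in this way. Indeed $|\lambda+\mu+s|>\lambda+\mu$, so $\lambda y^2-(\lambda+\mu+s)y+\mu$ has a root in the unit disc by Rouché's theorem.

**Lemma 3** *On $F$,*
$$\det(\Pi Q-s)=(-s)^K\chi^2\,\frac{(1-y)(1-\rho y)}{(1-\rho y^2)^2}\,(X+Y),\tag{17}$$
*where*
$$X=a(\zeta)a(\omega)-c(-\zeta)c(-\omega)+\rho y^2\big[a(-\zeta)a(-\omega)-c(\zeta)c(\omega)\big],$$
$$Y=y\,\frac{1-\rho y}{1-y}+\rho y\,\frac{1-y}{1-\rho y}.$$

*Proof:* Let $\Gamma(z)=V(E-z)^{-1}U+\mathrm{diag}(1/z,-1)$. We have $\Pi_0=\sum_{k<K}t_k(0)t_k$ and $\Pi_B=\sum_{k<K}(-1)^kt_k(0)t_k$. Use (10), together with (14) and (15) at $\omega=-1$. For $\zeta=(1+z)/(1-z)$, this gives
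$$\Gamma(z)=\chi\begin{pmatrix}a(\zeta)/z&c(\zeta)\\-c(-\zeta)/z&-a(-\zeta)\end{pmatrix},$$
and $\det\Gamma(z)=-\chi^2/z$ by (12).

Put $z_1=y$ and $z_2=1/(\rho y)$, which correspond to $\zeta$ and $-\omega$ respectively. Then $Q_0-s=\lambda E^{-1}(E-z_1)(E-z_2)$, and this operator has determinant $(-s)^K$. Partial fractions give
$$\mathrm{diag}(1/\mu,-1/\lambda)+V(1-E^{-1})(Q_0-s)^{-1}U=\frac{(z_1-1)\Gamma(z_1)-(z_2-1)\Gamma(z_2)}{\lambda(z_1-z_2)}.$$
The numerator on the right has determinant $\chi^2(z_1-1)(z_2-1)(X+Y)/z_1$. The matrix determinant lemma applied to (9) now gives (17). □

## 6 The Stability Threshold for Constant Rates

**Theorem 3** *Consider UP on the uniformized M/M/1/$B$ queue with fixed positive rates $\lambda\ne\mu$. Let*
$$K^*=\sqrt{\frac{|\mu-\lambda|}{2(\mu+\lambda)}\,N\ln N}.$$
*The critic is stable whenever $K\le3$. For each $\varepsilon\in(0,1)$ and all sufficiently large $N$, it is unstable for all $4\le K\le(1-\varepsilon)K^*$ and stable for all $(1+\varepsilon)K^*\le K\le N$.*

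*Proof:* The cases $K=1$ and $K=N$ follow from Lemma 1 and irreducibility. For the others, assume $\lambda<\mu$ and put $\tau=K^2/N$. Implied constants depend only on $\lambda,\mu,\varepsilon$. In Cases 3 and 4, we argue along an arbitrary sequence $N\to\infty$ with $K=K(N)$ in the stated range.

**Case 1: $K\le3$.** Write $Q_{jk}=\langle t_j,Qt_k\rangle$. For $j\ge k\ge1$, (9) gives
$$Q_{jk}=(\mu+(-1)^{j+k}\lambda)\,t_j(0)\,(t_k(0)-t_k(-1))<0.$$
This settles $K=2$. Summation by parts gives
$$\langle f,Qf\rangle=-\frac{\mu+\lambda}2\sum_i(\nabla f(i))^2+\frac{\mu-\lambda}2\big(f(0)^2-f(B)^2\big).$$
By polarization and parity, $Q_{12}+Q_{21}=2(\mu-\lambda)t_1(0)t_2(0)>0$. Hence $Q_{12}>0$. The matrix $(Q_{jk})_{j,k=1,2}$ therefore has negative trace and positive determinant, which settles $K=3$.

**Case 2: $K\ge4$ and $\tau\le\tau_1$, for a small constant $\tau_1>0$.** For $k<K$, both $t_k(0)$ and $t_k(-1)$ are comparable to $\sqrt{(2k+1)/N}$. Thus $\|U\|,\|V\|=O(\sqrt\tau)$. Put $\Delta=E-1$. The entry $\langle t_j,\Delta t_k\rangle$ vanishes for $j\ge k$, while for $j<k$ it equals
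$$t_j(B)t_k(N)-t_j(-1)t_k(0)=O(K/N).$$
So $\|\Delta\|=O(\tau)$ on $F$. In operator norm, it follows that
$$1-E^{-1}=\Delta+O(\tau^2),\qquad Q_0=(\lambda-\mu)\Delta+O(\tau^2),\qquad R=O(\tau^2).$$
Since $Q_0$ is nilpotent and $R$ has rank at most two, $\mathrm{tr}(\Pi Q)=O(\tau^2)$ and
$$\mathrm{tr}\big((\Pi Q)^3\big)=3\,\mathrm{tr}(RQ_0^2)+O(\tau^5)=3(\mu-\lambda)^2\big[\mu\Delta^3\Pi_0(0)-\lambda\Delta^3\Pi_B(N)\big]+O(\tau^5).$$
By reflection, $\Delta^3\Pi_B(N)=-\Delta^3\Pi_0(-4)=-\Delta^3\Pi_0(0)+O(\tau^5)$. By (8),
$$-\Delta^3\Pi_0(0)=\sum_{k=3}^{K-1}\frac{t_k(0)^2\,(k+3)!}{6\,(k-3)!\,B(B-1)(B-2)}\asymp\tau^4.$$
For small $\tau_1$, we conclude that $\mathrm{tr}((-\Pi Q)^3)>(\mathrm{tr}(-\Pi Q))^3$.

If every eigenvalue $x+\mathrm iv$ of $-\Pi Q$ had $x\ge0$, the left side would equal $\sum(x^3-3xv^2)\le(\sum x)^3$. So the critic is unstable.

**Case 3: $\tau\ge\tau_1$ and $K\le(1-\varepsilon)K^*$.** Let $Z=N^{(1-\varepsilon)/2}$ and $\eta=ZK/N$, so that $\eta\ln N\to0$. We first estimate $a$ and $c$ for $\xi\ge0$ and $|\zeta|\le2Z$.

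By (8) and (11), the ratios $r_k=p_k/p_{k-1}$ satisfy
$$r_0=1,\qquad r_{k+1}=\ell_k\zeta+\frac{1+\ell_k}{r_k},\qquad\ell_k=\frac{2k+1}{N-k-1}.$$
The map $r\mapsto\ell\zeta+(1+\ell)/r$ sends the right half-plane into itself, so it does not increase hyperbolic distance. It has the fixed point
$$r^*(\ell)=\ell\zeta/2+\sqrt{1+\ell+\ell^2\zeta^2/4}.$$
As $\ell$ increases from $0$ to $\ell_K$, this point traces a path of length $O(\eta)$ starting at $1$. By the triangle inequality and induction, the hyperbolic distance from $r_{k+1}$ to $r^*(\ell_k)$ is at most the hyperbolic length of this path up to $\ell_k$. Hence $r_k=1+O(\eta)$ for $k\le K$.

It follows that $|c/a|=|r_K-1|/|r_K+1|=O(\eta)$. Also, by (11),
$$\frac{u_{k+1}}{u_k}=1+\frac{(2k+1)\xi}{(N+k)\,\mathrm{Re}(1/r_k)},$$
so $\ln u_K=\xi\tau(1+O(\eta))$. By (12),
$$\ln|a(\zeta)|=\xi\tau/2+o(1)\quad\text{whenever }\xi\tau=O(\ln N).\tag{18}$$
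The function $c(-\zeta)/a(\zeta)$ is bounded by one in the right half-plane, and is $O(\eta)$ on the segment $[-\mathrm iZ,\mathrm iZ]$. By the Poisson integral formula, it tends to zero uniformly on $\Omega$.

Now define $\zeta_0=\xi_0+\mathrm iZ$ by
$$\frac\tau2(\xi_0+\kappa)=\ln\frac{(1-\rho)Z}2,$$
and consider the disc $|\zeta-\zeta_0|\le16/\tau$. Since $\tau\le(1-\varepsilon)^2\ln N/(2\kappa)$, on this disc
$$\xi+\kappa=\frac{(1-\varepsilon)\ln N+O(1)}\tau\ge\frac{2\kappa}{1-\varepsilon}-o(1).$$
So $\xi>\kappa\ge\mathrm{Re}\,\omega$, and every point of the disc has $\mathrm{Re}\,s>0$. On the disc we also have $\xi\tau\asymp\ln N$, $|\zeta|\sim Z$ and $\omega=\kappa+O(1/Z)$. By (12), (13) and (18),
$$|a(-\zeta)/a(\zeta)|\le|a(\zeta)|^{-2}+O(\eta)\to0.$$
These estimates give $X=(1+o(1))a(\zeta)a(\omega)$ and $|Y|\sim(1-\rho)Z/2$, uniformly on the disc.

An analytic branch $G=\log(X/Y)$ therefore exists there, and (18) gives $\mathrm{Re}\,G=\frac\tau2\mathrm{Re}(\zeta-\zeta_0)+o(1)$. By the Borel–Carathéodory inequality,
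$$G(\zeta)=G(\zeta_0)+\tfrac\tau2(\zeta-\zeta_0)+o(1)\qquad\text{for }|\zeta-\zeta_0|\le8/\tau.$$
Some odd multiple of $\mathrm i\pi$ lies within $\pi+o(1)<4$ of $G(\zeta_0)$. By Rouché's theorem, $G$ takes this value in the smaller disc. At that point $X+Y=0$, and (17) gives an eigenvalue with positive real part.

**Case 4: $K_0\le K<N$, where $K_0=\lceil(1+\varepsilon)K^*\rceil$.** The sequence $u_k$ is non-decreasing. So for each fixed $x>0$, (13) gives
$$u_k(\zeta)\ge N^{(1+\varepsilon)^2x/(2\kappa)-o(1)}\qquad(k\ge K_0-1,\ \xi\ge x).\tag{19}$$

We first bound $X$ from below. Fix a real $\omega>4\kappa$, and let $z=(\omega-1)/(\omega+1)$. Summing the difference equation $(E-z)f=t_k$ from $0$ to $B$, and using (10) and $|t_k|\le1$ on $S$, gives
$$|\theta_k(-\omega)|\le z^N\theta_k(\omega)+1.$$
By (11), the $\theta_k(\omega)$ are positive and $\theta_{k-1}(\omega)\le\beta_k\theta_k(\omega)$. Thus, by (19), $\theta_k(\omega)^2\ge u_k(\omega)/N^2\to\infty$ for $k=K-1,K$. It follows that $a(-\omega)/a(\omega)$ and $c(-\omega)/a(\omega)$ tend to zero.

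Both ratios are analytic and bounded by one in the right half-plane. By Vitali's theorem, they tend to zero uniformly on $\Omega$. With (13), this yields, uniformly in $y$,
$$|X|\ge(1-\rho-o(1))\,|a(\zeta)a(\omega)|,\qquad|Y|=O(1+|\zeta|).\tag{20}$$

By (12), $|a(\zeta)a(\omega)|^2\ge u_K(\zeta)u_K(\omega)$. We claim that
$$\frac{u_K(\zeta)u_K(\omega)}{(1+|\zeta|)^2}\to\infty\quad\text{uniformly on }\{\xi\ge\mathrm{Re}\,\omega\}.$$
On this set, $\xi\ge\mathrm{Re}\,\omega\ge1/\kappa$. By (16), there is a constant $R_0$ such that $|\zeta|\ge R_0$ implies $\mathrm{Re}\,\omega\ge\kappa/(1+\varepsilon)$.

For $|\zeta|\le R_0$, the claim follows from (19) with $x=1/\kappa$. For $R_0\le|\zeta|\le\sqrt N$, (19) bounds the numerator below by $N^{1+\varepsilon-o(1)}$, which suffices.

For $|\zeta|\ge\sqrt N$, put $n=\lfloor K_0/4\rfloor$. For $k\ge n$, we have $\beta_k\le\beta_n=o(\sqrt N)$, so (11) gives
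$$\max(|\theta_{k-1}|,|\theta_{k+1}|)\ge\frac{2|\zeta|}{\sqrt N}\,|\theta_k|.$$
Since $u_{2n+1}\ge1$, one of $|\theta_{2n}|,|\theta_{2n+1}|$ is at least $N^{-1/2}$. Start at that index, and move $n$ times to the neighbour of larger modulus. We reach an index $k\in[n,3n+1]$ with $|\theta_k|\ge2^n|\zeta|/N$. Hence $u_K(\zeta)\ge4^n|\zeta|^2/(\kappa N^2)$, and the claim is proved.

For large $N$, (20) now gives $|X+Y|\ge|X|/2>0$ whenever $s\ne0$ and $\mathrm{Re}\,s\ge0$. So no such $s$ is an eigenvalue.

Finally, fix such an $N$ and let $\zeta\to+\infty$. Then $s\asymp1-y\asymp1/\zeta$, while $|X+Y|$ is at least a constant multiple of $\zeta^K$. By (17), $|\det(\Pi Q-s)|/s$ stays bounded away from zero. So the eigenvalue $0$, which belongs to $\mathbf 1$, is algebraically simple. Lemma 1 gives stability. □

## 7 A Variant with Periodic Observation

In (Abdulla & Bhatnagar, 2005, §9), the total arrival rate $\lambda^B(i)$ is chosen on observing state $i$ and is then held for a time $T$. Thus $P(i,\cdot)$ is the time-$T$ law of an M/M/1/$B$ queue with rates $\lambda^B(i)$ and $\mu$, started at $i$. The features there are the monomials $x_i^k$, $0\le k<K$, where $x_i=2i/B-1$, and $i_0=B/2$.

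Suppose the rates are positive and uniformly bounded. Suppose also that, as $B\to\infty$,
$$\lambda^B(\lfloor B(1+x)/2\rfloor)-\mu\to\sigma(x)\quad\text{for almost every }x\in[-1,1].$$

**Theorem 4** *Fix $K$ and $T$, and let $d\equiv1$. The following hold for all sufficiently large even $B$.*

*(a) UP is stable if $\sigma$ is non-increasing, $x\sigma(x)\le0$, and $\sigma$ is not almost everywhere zero.*

*(b) The monomial critic is unstable if $\sigma$ is a nonzero constant and $K\ge4$.*

*(c) The monomial critic with $K=4$ is stable if $\sigma$ equals a constant $\sigma_->0$ on $[-1,0)$ and a constant $-\sigma_+<0$ on $(0,1]$.*

*Proof:* The increments of the chain have bounded moments. Their mean is $T(\lambda^B(i)-\mu)+o(1)$ as $\min(i,B-i)\to\infty$. For polynomials $p$ and $f$, Taylor's formula and dominated convergence give
$$\sum_{i,j}p(x_i)P(i,j)\big(f(x_j)-f(x_i)\big)\to T\int_{-1}^1p\,\sigma f'\,dx.\tag{21}$$

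For (a), it follows that $\frac B{2T}\Pi(P-I)$ converges on polynomials of degree less than $K$ to $f\mapsto\Pi_\infty(\sigma f')$. Here $\Pi_\infty$ is the $L^2[-1,1]$ projection onto those polynomials. Put $w=1-x^2$. Since $(wf')'$ has degree less than $K$, for nonconstant $f$ we have
$$\int wf'\,\big(\Pi_\infty(\sigma f')\big)'dx=-\int(wf')'\sigma f'\,dx=\frac12\int wf'^2\,d\sigma+\int x\sigma f'^2\,dx<0.$$
Modulo constants, the eigenvalues of the limit thus have negative real part. Continuity of eigenvalues and Lemma 1 prove (a).

For monomials, column $0$ of $M$ has entries $-Nm_j^B$, where $m_j^B=N^{-1}\sum_ix_i^j\to m_j=\frac12\int x^jdx$. The other columns converge by (21). Change coordinates from $\nu_j$ to $\nu_j-m_j^B\nu_0$ for $j\ge1$. The $(0,0)$ entry becomes $-N+O(1)$, and all other entries are bounded. By a Schur complement, one eigenvalue tends to $-\infty$ and the rest tend to those of
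$$H_{jk}=Tk\int_{-1}^1(x^j-m_j)\,\sigma(x)\,x^{k-1}dx,\qquad1\le j,k<K.$$

In (b), $H_{jk}=2T\sigma k(m_{j+k-1}-m_jm_{k-1})$. The matrix $H/\sigma$ is nonnegative with zero diagonal, and $H_{23}H_{32}>0$. So $\mathrm{tr}\,H=0$ and $\mathrm{tr}(H^2)>0$. If no eigenvalue had positive real part, the zero trace would make all of them purely imaginary, contradicting $\mathrm{tr}(H^2)>0$.

In (c), put $r=(\sigma_+-\sigma_-)/(\sigma_++\sigma_-)\in(-1,1)$. Then
$$\frac H{T(\sigma_++\sigma_-)}=-\begin{pmatrix}1/2&2r/3&3/4\\0&1/6&4r/15\\1/4&2r/5&1/2\end{pmatrix}.$$
Its characteristic polynomial is
$$s^3+\tfrac76s^2+\big(\tfrac{11}{48}-\tfrac{8r^2}{75}\big)s+\big(\tfrac1{96}-\tfrac{2r^2}{225}\big).$$
All coefficients are positive, and the product of the middle two exceeds the last. The Routh–Hurwitz criterion gives stability. □

Part (b) covers the constant initial policy of (Abdulla & Bhatnagar, 2005), for which $\sigma=0.475$. Part (c) covers policies that use the extreme rates outside a window of width $o(B)$ around $B/2$.

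Monotonicity cannot be dropped from (a). Take $K=3$ and a nonzero odd $\sigma$, supported in $|x|<1/\sqrt3$, with $x\sigma(x)\le0$. Modulo constants, the limiting operator is diagonal in the Legendre basis, by parity. Its quadratic mode has an eigenvalue with the sign of $\int(3x^2-1)x\sigma\,dx>0$.

## 8 Conclusions

For a queue, the stability of the sweeping critic depends on where the policy holds the queue and on the polynomial degree. Monotone policies centred at $B/2$ give a convergent critic at every degree. Beta-binomial weights or cosine features remove the centring requirement. Constant unequal rates give a window of instability that begins at four features and ends at $(1+o(1))K^*$ features.

These results concern the critic at a fixed policy, and instability refers to the ODE (2). For periodic observation and for monomial features, we have only the fixed-$K$ statements of Theorem 4. It remains open to make these uniform in $K$, to find the threshold for non-constant monotone policies centred away from $B/2$, and to analyse the critic together with an actor.
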